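\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Stars and discs in the limiting spectrum of random banded Hessenberg matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L\'opez-Garc\'ia and Prokhorov computed the limiting spectral moments of random banded Hessenberg matrices with bounded independent entries, identically distributed along each diagonal. When the spectrum is real, these moments identify the limit distribution. We determine how far this extends. Suppose that the matrices are not deterministic and that the entries of the lowest of their $p$ subdiagonals are almost surely nonzero. We prove that the mean spectral distribution converges, and that the support of the limit either lies on an explicit star of at most $p+1$ lines or contains a disc. Hence the moments determine the limit, among the probability measures on its support, exactly when that support lies on the star.
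\end{abstract}

\section{Introduction}

In the classical examples, the zeros of polynomials generated by a recurrence of fixed order accumulate on curves. For constant coefficients this goes back to Schmidt and Spitzer \cite{SS} and Hirschman \cite{Hir}, and the curves need not be straight. In Hermite-Pad\'e approximation one meets recurrences with variable coefficients whose zeros stay on the real line or on a starlike set \cite{AKS,AKV}. On such sets a measure is determined by its moments $\int z^\ell\,d\sigma$, so the zero distribution can be found from expansions at infinity. We ask for which recurrences with random coefficients this remains possible.

The model is that of L\'opez-Garc\'ia and Prokhorov \cite{LP}. Fix $p\ge1$ and compactly supported probability measures $\mu_0,\dots,\mu_p$ on $\CC$. Let $H_n=(h_{i,j})$ be the $n\times n$ matrix in which $h_{i,i+1}=1$, the entries $h_{i,i-k}$, $0\le k\le p$, are independent with distribution $\mu_k$, and all other entries vanish. Let $\sigma_n$ be the normalized counting measure of its eigenvalues. The main theorem of \cite{LP} states that
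\begin{equation}\label{eq:moments}
\lim_{n\to\infty}\int z^\ell\,d\EE\sigma_n(z)=\EE([W]_{\ell+1}),\qquad \ell\ge0,
\end{equation}
where $W$ is a diagonal entry of the resolvent of the corresponding two-sided operator and $[W]_{\ell+1}$ is its coefficient of $z^{-\ell-1}$ at infinity. It is asked there whether $\EE\sigma_n$ converges and how the limit depends on the $\mu_k$. Convergence is deduced from \eqref{eq:moments} when all eigenvalues are real.

By Lavrentiev's theorem, polynomials are dense in $C(E)$ for every compact set $E$ with empty interior and connected complement. The same deduction therefore works whenever the eigenvalues are confined to such a set, and one might expect many ensembles with curved or fractal spectra to which it applies. Our main result is a lower bound on the size of the limiting spectrum which rules this out. Throughout the paper we assume:
\begin{itemize}
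\item[(a1)] $\mu_p(\{0\})=0$;
\item[(a2)] at least one of $\mu_0,\dots,\mu_p$ is not a point mass.
\end{itemize}
The measures may be discrete, and all but one of them may be point masses. We call a line $b+c\RR$, $|c|=1$, an \emph{axis} if
\begin{equation}\label{eq:axis}
\supp\mu_0\subset b+c\RR,\qquad \supp\mu_k\subset c^{k+1}\RR,\quad 1\le k\le p.
\end{equation}
In that case $(H_n-bI)/c$ is diagonally similar to a real matrix. There are at most $p+1$ axes, and each contains $\supp\mu_0$. Their union, which may be empty, is denoted by $\mathcal R$.

\begin{theorem}\label{theo:main}
Assume $(a1)$ and $(a2)$. Then $\EE\sigma_n$ converges weakly to a probability measure $\sigma$, and every point of $\supp\sigma\setminus\mathcal R$ is a limit of interior points of $\supp\sigma$. In particular, either $\supp\sigma\subset\mathcal R$ or $\supp\sigma$ contains a disc. If there is no axis, then $\supp\sigma$ is the closure of its interior.
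\end{theorem}

This gives the exact range of the moment argument.

\begin{corollary}\label{cor:moments}
Under $(a1)$ and $(a2)$, the following are equivalent:
\begin{itemize}
\item[(i)] $\sigma$ is the only probability measure on $\supp\sigma$ with the moments \eqref{eq:moments};
\item[(ii)] $\supp\sigma$ has empty interior;
\item[(iii)] $\supp\sigma\subset\mathcal R$.
\end{itemize}
\end{corollary}

In Theorem~\ref{theo:support} we also identify $\supp\sigma$ with the closure of the union of the limiting spectra of the periodic matrices in the ensemble. So a disc appears as soon as one periodic matrix has limiting spectrum outside $\mathcal R$.

Both alternatives occur. If $\mu_0=\dots=\mu_{p-1}=\delta_0$ and $\supp\mu_p\subset(0,\infty)$, all eigenvalues lie on the rays $z^{p+1}\ge0$, see \cite{AKS,AKV}. On the other hand, let $p=1$, $\mu_1=\delta_1$ and $\supp\mu_0=\{0,v\}$ with $v\notin\RR$. Then $[-2,2]\subset\supp\sigma$ while $\RR$ is not an axis, so the support contains a disc, however small or large $v$ is. The Toeplitz case shows that (a2) cannot be dropped. We do not treat measures $\mu_p$ with an atom at zero.

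For $p=1$, and assuming a negative moment of $\mu_1$, the existence of the limit is due to Goldsheid and Khoruzhenko \cite{GK}, who proved almost sure convergence. The closest results on interior points that we know concern the Feinberg-Zee model, where $p=1$, $\mu_0=\delta_0$ and $\supp\mu_1=\{\pm1\}$. Building on \cite{CCL}, Chandler-Wilde and Davies \cite{CD} showed that the closure of its periodic spectra contains the unit disc. Chandler-Wilde and Hagger \cite{CH} showed that this set is the closure of its interior. Both proofs use polynomial symmetries special to that model.

Theorem~\ref{theo:support} is an analogue of a theorem of Deroin and Dujardin \cite{DD} on holomorphic families of M\"obius groups; see \cite{MB} for higher rank. We borrow their idea of showing first that an averaged count stays bounded away from the support. Their bifurcation locus has interior points whenever it is nonempty. Transfer matrices generate only a semigroup, for which this is false, as self-adjoint ensembles show. Our discs come from a covering argument of the kind used for zeros of polynomials with restricted coefficients \cite{OP} and for blenders in dynamics \cite{BD,Duj}. The main point is that this argument can be set up near any periodic spectral arc that does not lie on an axis.

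Sections~\ref{sec:periodic}--\ref{sec:axes} are deterministic. Section~\ref{sec:periodic} describes the spectral arcs of periodic matrices. In Section~\ref{sec:interior} we show that such an arc is approached by interior points unless certain M\"obius maps preserve a common circle. In Section~\ref{sec:axes} we show that this circle forces the arc onto an axis. Section~\ref{sec:random} passes to random matrices and completes the proofs.

\section{Periodic Hessenberg matrices}\label{sec:periodic}

Put $d=p+1$ and let $e_0,\dots,e_p$ be the standard basis of $\CC^d$. A \emph{letter} is a vector $a=(a_0,\dots,a_p)\in\CC^d$, and a \emph{word} $w=w_1\cdots w_n$ is a finite sequence of letters, of length $|w|=n$. Let
\[
S=S_0\times\dots\times S_p,\qquad S_k=\supp\mu_k\ \ (k<p),\qquad S_p=\supp\mu_p\setminus\{0\}.
\]
By (a1) and (a2), some $S_k$ has at least two points. Until Section~\ref{sec:random}, all letters belong to $S$. Define
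\[
A_a(z)=\begin{pmatrix}z-a_0&-a_1&\cdots&-a_p\\ 1&&&0\\ &\ddots&&\vdots\\ &&1&0\end{pmatrix},
\qquad A_w=A_{w_n}\cdots A_{w_1},\qquad Q_w=e_0^TA_we_0.
\]
These matrices propagate the vectors $(y_j,\dots,y_{j-p})^T$ for solutions of
\begin{equation}\label{eq:rec}
y_j=(z-w_{j,0})\,y_{j-1}-\sum_{l=1}^p w_{j,l}\,y_{j-l-1}.
\end{equation}
Hence $Q_w$ is the characteristic polynomial of the Hessenberg matrix with entries $h_{i,i-k}=w_{i,k}$ and $h_{i,i+1}=1$. Its zeros lie in a disc independent of $w$. We write $\NN_f(w)$ for the sum of a function $f$ over these zeros, with multiplicity. We shall often use
\begin{equation}\label{eq:basic}
A_{a+se_k}=A_a-s\,e_0e_k^T,\qquad e_l^TA_a=e_{l-1}^T\ \ (l\ge1),\qquad A_w=z^ne_0e_0^T+O(z^{n-1})\ \ (n\ge1).
\end{equation}

\begin{lemma}\label{lem:branches}
Let $u$ be a word of length $N\ge1$.
\begin{itemize}
\item[(a)] As $z\to\infty$, one eigenvalue of $A_u(z)$, called the large one, is asymptotic to $z^N$, and its spectral projection tends to $e_0e_0^T$. The others have modulus comparable to $|z|^{-N/p}$.
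\item[(b)] The eigenvalues are the $d$ distinct branches of one algebraic function, and no quotient of two different branches is constant. If $\gcd(N,p)=1$, the monodromy group is doubly transitive.
\item[(c)] If $P$ is the spectral projection of any branch and $v,v'$ are words, possibly empty, then $\tr(PA_v)$ and $e_0^TA_{v'}PA_ve_0$ do not vanish identically.
\item[(d)] Three eigenvalues have the same modulus for at most countably many $z$.
\end{itemize}
\end{lemma}
\begin{proof}
The first assertion in (a) follows from \eqref{eq:basic}. The matrix $A_a^{-1}$ maps $(y_0,\dots,y_p)$ to
\[
\Big(y_1,\dots,y_p,\ a_p^{-1}\Big(zy_1-y_0-\sum_{l<p}a_ly_{l+1}\Big)\Big).
\]
Its operator norm for the norm $\max_l|z|^{-l/p}|y_l|$ is thus $O(|z|^{1/p})$. So each eigenvalue of $A_u$ has modulus at least $c|z|^{-N/p}$. Since $\det A_u$ is a nonzero constant, the product of the $p$ small eigenvalues has modulus comparable to $|z|^{-N}$, and (a) follows.

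Consider a monic factor of $\det(\lambda I-A_u(z))$ in $\CC[z][\lambda]$ that does not have the large root. Its lower coefficients are polynomials tending to zero at infinity, so it is a power of $\lambda$. As $\det A_u\neq0$, it equals $1$. Hence the characteristic polynomial is irreducible, and every branch can be continued to the large one. This continuation shows that no quotient of branches is constant. It also proves (c), since on the large branch both functions are asymptotic to powers of $z$.

A loop around infinity fixes the large branch. If it permutes $q$ small branches cyclically, these are Puiseux series in $z^{-1/q}$, so $qN/p$ is an integer by (a). If $\gcd(N,p)=1$, then $q=p$, which gives double transitivity.

If (d) fails, three branches $\lambda_1,\lambda_2,\lambda_3$, holomorphic in some disc, have equal moduli at uncountably many points. Continue them simultaneously to a compact Riemann surface. Its image under $(\lambda_2/\lambda_1,\lambda_3/\lambda_1)$ is an irreducible algebraic curve $\mathcal C\subset\overline{\CC}\times\overline{\CC}$ with infinitely many points on the unit torus. The map $(\zeta,\eta)\mapsto(1/\bar\zeta,1/\bar\eta)$ fixes these points and takes $\mathcal C$ to an irreducible algebraic curve, so it preserves $\mathcal C$. Continuing $\lambda_1$ to the large branch gives $(0,0)\in\mathcal C$, and therefore $(\infty,\infty)\in\mathcal C$. But the eigenvalues are finite and nonzero for finite $z$. By (a), a quotient can thus be infinite only over $z=\infty$, with the large branch as its numerator. This cannot hold for both $\lambda_2$ and $\lambda_3$.
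\end{proof}

Let $r(A)$ denote the spectral radius of $A$. Writing $P_l$ for the spectral projections of $A_u$, we have $Q_{vu^mv'}=\sum_l\lambda_l^m\,e_0^TA_{v'}P_lA_ve_0$. By (b) and (c), $m^{-1}\log|Q_{vu^mv'}|\to\log r(A_u)$ almost everywhere. These functions are bounded in $L^2_{\rm loc}$, so they converge in $L^1_{\rm loc}$. Consequently, for all words $v,v'$ and all continuous $f$,
\begin{equation}\label{eq:nu}
\lim_{m\to\infty}\frac1m\NN_f(vu^mv')=\int f\,d\nu_u,\qquad \nu_u:=\frac1{2\pi}\Delta\log r(A_u).
\end{equation}

\begin{definition}
Let $\Gamma_u=\supp\nu_u$, and let $\Pi$ be the closure of the union of $\Gamma_u$ over all nonempty words $u$. A point $z_0\in\Gamma_u$ is \emph{regular} if the eigenvalues of $A_u(z_0)$ are simple and can be numbered so that $|\lambda_1|=|\lambda_2|>|\lambda_l|$ for $l\ge3$, the function $\zeta=\lambda_2/\lambda_1$ satisfies $\zeta'(z_0)\ne0$, and $\zeta(z_0)$ is not a root of unity.
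\end{definition}

On $\Gamma_u$ the two largest moduli coincide. By Lemma~\ref{lem:branches}, all but countably many points of $\Gamma_u$ are therefore regular. The measure $\nu_u$ has a continuous potential and hence no atoms, so removing a countable set from $\Gamma_u$ leaves a dense subset. Near a regular point, $\log r(A_u)=\log|\lambda_1|+\log^+|\zeta|$, so $\Gamma_u$ is there the analytic arc $|\zeta|=1$.

\begin{lemma}\label{lem:zero}
Suppose that $\lambda_1$ is a simple eigenvalue of $A_u(z_1)$, strictly larger in modulus than the others. If $\tr(P_1A_v)$ vanishes at $z_1$ for some word $v$, then $z_1\in\Pi$.
\end{lemma}
\begin{proof}
Near $z_1$, the matrices $\lambda_1^{-m}A_{vu^m}$ converge uniformly to $P_1A_v$, which has rank at most one. So the functions $\log r(A_{vu^m})-m\log|\lambda_1|$ are uniformly bounded above and tend to $\log|\tr(P_1A_v)|$. If $z_1\notin\Pi$, they are harmonic in a fixed disc about $z_1$. By Harnack's inequality they tend to $-\infty$ throughout that disc, contrary to Lemma~\ref{lem:branches}(c).
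\end{proof}

\section{Interior points of the periodic spectrum}\label{sec:interior}

Fix a word $u$ and a regular point $z_0\in\Gamma_u$. Near $z_0$, write $A_u=F\Lambda F^{-1}$ with $F$ holomorphic and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. For a word $v$ put $\widehat A_v=F^{-1}A_vF$, with rows and columns numbered from $1$. Its $(1,1)$ entry is $\tr(P_1A_v)$. Let $B_v$ be the upper left $2\times2$ block of $\widehat A_v(z_0)$.

We call $v$ \emph{admissible} if $B_v$ is invertible and has nonzero diagonal entries. Its action on the lines spanned by $(1,\xi)^T$ is then the M\"obius map
\[
f_v(\xi)=\frac{(B_v)_{21}+(B_v)_{22}\,\xi}{(B_v)_{11}+(B_v)_{12}\,\xi}.
\]
In this section we assume that
\begin{equation}\label{eq:vstar}
\text{for some admissible word $v_*$, the matrix $B=B_{v_*}$ has no zero entry.}
\end{equation}
This will be verified at a dense set of points in Section~\ref{sec:axes}. With $D(x)=\diag(1,x)$, consider the products
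\begin{equation}\label{eq:products}
M=B_{v_q}D(x_q)\cdots B_{v_1}D(x_1),\qquad q\ge1,\quad v_i\text{ admissible},\quad 0<|x_i|<1.
\end{equation}

\begin{lemma}\label{lem:disc}
If $M_{11}=0$ for some product \eqref{eq:products}, then $z_0\in\overline{\inter\Pi}$.
\end{lemma}
\begin{proof}
\emph{Rescaling.} Let $V=\{t:|t-1|<1/2\}$ and $\zeta_0=\zeta(z_0)$. For large $n$, define $z_n(t)$ near $z_0$ by $\zeta(z_n(t))=\zeta_0e^{-t/n}$, $t\in V$. At these points $\lambda_1$ is strictly dominant. Let $0<|x|<1$. Since $\zeta_0$ is not a root of unity, there are integers $m_n$ with $m_n/n\to-\log|x|$ and $\zeta_0^{m_n}\to x/|x|$. Then, uniformly on $V$,
\begin{equation}\label{eq:scaling}
(\Lambda/\lambda_1)^{m_n}(z_n(t))\longrightarrow D_t(x)\oplus0,\qquad D_t(x):=D(x|x|^{t-1}).
\end{equation}

Let $M(t)$ be the given product with $D$ replaced by $D_t$. The entire function $M_{11}(t)$ vanishes at $t=1$ and tends to $\prod_i(B_{v_i})_{11}\neq0$ as $t\to+\infty$. So its zero at $1$ is isolated. Also $M_{12}(1)\neq0$, because $M$ is invertible. Put
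\[
\ell(t)=(M_{11}(t),M_{12}(t),0,\dots,0),\qquad G_x(t)=\big(D_t(x)\,B\,D_t(1/2)\big)\oplus0.
\]
By \eqref{eq:scaling}, $G_x$ is a uniform limit on $V$ of matrices $G_{x,n}(t)$, each equal to $\widehat A_v(z_n(t))$ for some word $v$, divided by a power of $\lambda_1$. Likewise $\ell$ is a uniform limit of first rows $\ell_n$ of such matrices.

\emph{Contraction.} Fix $t_2\in V$ with $M_{11}(t_2)\neq0$, and $\kappa>0$ with $\kappa|M_{12}(t_2)|<|M_{11}(t_2)|$ and $\kappa|B_{12}|<|B_{11}|$. Let
\[
\mathcal B=\{(1,y)^T: y\in\CC^p,\ |y|\le\kappa\}.
\]
Matrices act on $\mathcal B$ by multiplication followed by division by the first coordinate. The action of $G_x(t)$ is
\begin{equation}\label{eq:action}
y\longmapsto\big(x|x|^{t-1}f_{v_*}(2^{-t}y_1),0,\dots,0\big).
\end{equation}
Hence there is $\epsilon\in(0,1)$ such that, for $0<|x|<\epsilon$ and $t\in V$, this map takes values in $|y|\le\kappa/2$ and has Lipschitz constant at most $1/4$.

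\emph{Covering.} Take a real $t_*\ne1$ close to $1$, and put
\[
\xi_*=-M_{11}(t_*)/M_{12}(t_*),\qquad \Omega=\{\xi:|\xi-\xi_*|\le|\xi_*|/2\}.
\]
The number $\xi_*$ is nonzero and as small as we wish, and $f_{v_*}(0)\neq0$. We may therefore assume that $\Omega\subset\{|\xi|\le\kappa\}$ and, by \eqref{eq:action}, that for each $\xi\in\Omega$ there is $x$ with $0<|x|<\epsilon$ for which $G_x(t_*)$ sends $(1,\xi_*,0)^T$ to $(1,\xi,0)^T$.

Let $\mathcal L$ be the set of nonzero multiples of the rows $(-\xi,1,y')$, where $\xi\in\Omega$, $y'\in\CC^{p-1}$, $|y'|\le1$. For the $x$ just found, the row $(-\xi,1,y')G_x(t_*)$ is nonzero because $B$ is invertible. It vanishes beyond its second entry and annihilates $(1,\xi_*,0)^T$. So it is a multiple of $(-\xi_*,1,0)$ and lies in the interior of $\mathcal L$. By compactness there are a finite set $X\subset\{0<|x|<\epsilon\}$ and $\delta>0$ with the following property: for every $\ell'\in\mathcal L$ there is $x\in X$ such that $\ell'G\in\mathcal L$ whenever $\|G-G_x(t_*)\|<\delta$.

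The row $\ell(t_*)$ also lies in the interior of $\mathcal L$. Thus there is a disc $V_*\subset V$ about $t_*$ such that, for all large $n$:
\begin{itemize}
\item[(1)] $\ell_n(t)\in\mathcal L$ and $\|G_{x,n}(t)-G_x(t_*)\|<\delta$ for $t\in V_*$, $x\in X$;
\item[(2)] $G_{x,n}(t)$ maps $\mathcal B$ into itself with Lipschitz constant at most $1/2$ for $t\in V$, $x\in X$;
\item[(3)] $\ell_n(t_2)$ does not vanish on $\mathcal B$.
\end{itemize}

\emph{Conclusion.} Fix such an $n$ and any $t_1\in V_*$. By (1), we can choose $x_1',x_2',\ldots\in X$ successively so that $\ell_nG_{x_1',n}\cdots G_{x_j',n}$, evaluated at $t_1$, belongs to $\mathcal L$ for every $j$. Let $b_j(t)\in\mathcal B$ be the image of the centre of $\mathcal B$ under $G_{x_1',n}(t)\cdots G_{x_j',n}(t)$, and put $\varphi_j=\ell_nb_j$. These functions are holomorphic and uniformly bounded on $V$.

Every row in $\mathcal L$ annihilates a point of $\mathcal B$, so (2) gives $\varphi_j(t_1)=O(2^{-j})$. By (3), $|\varphi_j(t_2)|$ is bounded away from zero. By the theorems of Montel and Hurwitz, $t_1$ is a limit of zeros of the $\varphi_j$. At each such zero $t$, the $(1,1)$ entry of some $\widehat A_v(z_n(t))$ vanishes, so $z_n(t)\in\Pi$ by Lemma~\ref{lem:zero}. As $\Pi$ is closed, $z_n(t_1)\in\Pi$. Thus $\Pi$ contains the open sets $z_n(V_*)$, which tend to $z_0$.
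\end{proof}

\begin{lemma}\label{lem:circle}
If $z_0\notin\overline{\inter\Pi}$, there is $\rho\in(0,\infty)$ such that $f_v$ maps the disc $|\xi|<\rho$ onto itself for every admissible $v$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:disc}, $M_{11}\neq0$ for all products \eqref{eq:products}. Let $\rho$ be the supremum of $|M_{21}/M_{11}|$, which is positive by \eqref{eq:vstar}. If $0<|\xi|<\rho$, then $\xi=xM_{21}/M_{11}$ for some product $M$ and some $0<|x|<1$. The first column of the product $B_vD(x)M$ is $M_{11}B_v(1,\xi)^T$. So $f_v(\xi)$ is finite and $|f_v(\xi)|\le\rho$. Since $f_{v_*}$ has a finite nonzero pole, $\rho<\infty$. Being open, each $f_v$ maps $\{|\xi|<\rho\}$ into itself.

Now interchange $\lambda_1$ and $\lambda_2$, that is, work on the other side of the arc. This gives $\rho'\in(0,\infty)$ such that each $f_v$ maps $\{|\xi|>\rho'\}\cup\{\infty\}$ into itself. It remains to prove $\rho=\rho'$.

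Otherwise, let $\mathcal A$ be the open annulus between the two circles. Put $f=f_{v_*}$ if $\rho<\rho'$, and $f=f_{v_*}^{-1}$ if $\rho>\rho'$. Then $f$ maps each component of the complement of $\mathcal A$ into itself. Thus $\mathcal A$ is an essential subannulus of $f(\mathcal A)$ with the same conformal modulus, which forces $f(\mathcal A)=\mathcal A$. So $f$ preserves both circles, and hence the pair $\{0,\infty\}$ of points symmetric with respect to both. This contradicts \eqref{eq:vstar}.
\end{proof}

\section{Invariant circles and axes}\label{sec:axes}

We now apply Lemma~\ref{lem:circle} to words obtained from a power of $u$ by changing one or two entries.

\begin{theorem}\label{theo:axes}
If $u$ has length $N$ and $\gcd(N,p)=1$, then $\Gamma_u\subset\mathcal R\cup\overline{\inter\Pi}$.
\end{theorem}
\begin{proof}
Let $\gamma\subset\Gamma_u$ be a small open arc about a regular point, avoiding $\overline{\inter\Pi}$ and the points $u_{j,0}$. By the density of regular points, it suffices to show that $\gamma$ lies on an axis.

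\emph{Changing entries.} Extend $u$ periodically to $(u_j)_{j\in\mathbb Z}$. Choose any $k$ for which $S_k$ has at least two points, and any $N$-periodic sequence $s_j\neq0$ with $u_{j,k}+s_j\in S_k$. Define $F_j$, $j\in\mathbb Z$, by $F_0=F$ and $F_j=A_{u_j}F_{j-1}$, and set
\[
\psi_j^T=e_0^TF_j,\qquad \alpha_j=-s_jF_j^{-1}e_0,\qquad \beta_j=\psi_{j-k-1}.
\]
The components $\psi_j^{(l)}$, $1\le l\le d$, form a basis of solutions of \eqref{eq:rec} for the sequence $u$. From $F_{j+N}=F_j\Lambda$ we get
\begin{equation}\label{eq:floquet}
\psi_{j+N}=\Lambda\psi_j,\qquad \alpha_{j+N}=\Lambda^{-1}\alpha_j.
\end{equation}
By \eqref{eq:basic}, $F_j^{-1}A_{u_j+s_je_k}F_{j-1}=I+\alpha_j\beta_j^T$. If $v$ is obtained from $u^m$ by making this change at position $j$, or at two positions $i<j$, then
\begin{equation}\label{eq:changes}
\widehat A_v=\Lambda^m(I+\alpha_j\beta_j^T)\qquad\text{or}\qquad \widehat A_v=\Lambda^m(I+\alpha_j\beta_j^T)(I+\alpha_i\beta_i^T).
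\end{equation}
A tilde will denote restriction to the first two coordinates. Apart from the factor $\tilde\Lambda^m$, the upper left blocks in \eqref{eq:changes} are $C_j=I+\tilde\alpha_j\tilde\beta_j^T$ and
\begin{equation}\label{eq:Cij}
C_{ij}=C_i+C_j-I+(\beta_j^T\alpha_i)\,\tilde\alpha_j\tilde\beta_i^T=C_jC_i+\epsilon_{ij}\,\tilde\alpha_j\tilde\beta_i^T,
\qquad \epsilon_{ij}=\sum_{l\ge3}\beta_j^{(l)}\alpha_i^{(l)}.
\end{equation}

\emph{Nondegeneracy.} We have $\psi_j^{(l)}\alpha_j^{(l)}=-s_je_0^TPe_0$, where $P$ is a spectral projection for a cyclic shift of $u$. By Lemma~\ref{lem:branches}(c), no component of $\psi_j$ or $\alpha_j$ vanishes identically.

Fix $1\le j\le N$ and put $g_l=\alpha_j^{(l)}\beta_j^{(l)}$. By \eqref{eq:changes} with $m=1$, $1+g_l=\lambda_l^{-1}\tr(P_lA_v)$. This function is not identically zero, and on the large branch it tends to $1$. We claim that $\det C_j=1+g_1+g_2$ is not identically zero either. For $p=1$ this is the invertibility of $A_v$. For $p\ge2$, double transitivity would otherwise give $1+g_l+g_{l'}\equiv0$ for all $l\ne l'$. Then $g_l\equiv-1/2$ for every $l$, which is false on the large branch.

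By \eqref{eq:floquet}, there is thus a dense set of regular points $z_0\in\gamma$ at which all $\psi_j$, $\alpha_j$, $C_j$ have nonzero entries and all $C_j$ are invertible. Fix such a point. Then \eqref{eq:vstar} holds, and Lemma~\ref{lem:circle} applies.

\emph{The case $p=1$.} By Lemma~\ref{lem:branches}(c), a given letter $a\in S$ is admissible except at isolated points $z_0$. A M\"obius map preserving a disc has $\tr^2/\det\ge0$. So $(z-a_0)^2/a_1\ge0$ on $\gamma$, that is, $\gamma\subset a_0+\sqrt{a_1}\,\RR$. This holds for every $a\in S$, so the line containing $\gamma$ is an axis. From now on $p\ge2$.

\emph{Reality of $C_j$ and $C_{ij}$.} The M\"obius map of $\tilde\Lambda$ is a rotation. Shifting the indices by $N$ conjugates $C_j$ and $C_{ij}$ by $\tilde\Lambda$. Hence every $C_j$ preserves the disc $|\xi|<\rho$, and the matrices $C_j^{\pm1}$ are uniformly bounded. A matrix $C$ preserving this disc satisfies $|C_{11}|=|C_{22}|\ge|\det C|^{1/2}$. So the determinants and diagonal entries of the products $C_jC_i$ are bounded away from zero.

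By \eqref{eq:floquet} and the inequalities $|\lambda_l|<|\lambda_1|$, $l\geq3$, the difference $C_{ij}-C_jC_i$ tends to zero as $j-i\to\infty$. For large $j-i$ the words with two changes are therefore admissible, and $C_{ij}$ preserves the disc as well. Choose coordinates in $\CC^2$ in which the circle $|\xi|=\rho$ becomes the real projective line, and write all rows, columns and matrices of size two in these coordinates. Then $C_j$, and $C_{ij}$ for large $j-i$, are scalar multiples of real matrices.

Let $y$ span $\ker\tilde\beta_i^T$. We claim that $y$ can be taken real. Suppose instead that $y$ and $\bar y$ are independent. If $\alpha\ne0$ and $I+\alpha\tilde\beta_i^T$ is a multiple of a real matrix, then $\bar y$ is an eigenvector of it, since $y$ is. As $\tilde\beta_i^T\bar y\neq0$, the vector $\alpha$ is parallel to $\bar y$.

Take $j=i+mN$. Then $\epsilon_{ij}=\sum_{l\ge3}\beta_i^{(l)}\alpha_i^{(l)}\lambda_l^m$ is nonzero for arbitrarily large $m$, because its coefficients are nonzero and the $\lambda_l$ are distinct and nonzero. Applying the preceding observation to $C_i$ and to $(C_jC_i)^{-1}C_{ij}$, we find that $\tilde\alpha_i$ is parallel to $(C_jC_i)^{-1}\tilde\alpha_j$. Since $\tilde\alpha_i$ and $\tilde\alpha_j$ are eigenvectors of $C_i$ and $C_j$ respectively, $\tilde\alpha_i$ is parallel to $\tilde\alpha_j=\tilde\Lambda^{-m}\tilde\alpha_i$. This gives $\zeta(z_0)^m=1$, a contradiction.

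So $y$ can be taken real. Now $C_iy=y$ shows that every $C_i$ is real. Then $C_{ij}y=C_jy$ shows that $C_{ij}$ is real for large $j-i$.

\emph{Reality of the recurrence.} By the claim, there are $\theta_j\ne0$ such that $\tilde\psi_j/\theta_j$ is real. As $C_j$ is real, so is $\theta_{j-k-1}\tilde\alpha_j$. By the first expression in \eqref{eq:Cij},
\[
Y^i_j:=\frac{\theta_{i-k-1}}{\theta_j}\,\psi_j^T\alpha_i
\]
is real for large $j-i$. For each $i$, this sequence solves
\begin{equation}\label{eq:gauge}
Y_j=(z_0-u_{j,0})\frac{\theta_{j-1}}{\theta_j}\,Y_{j-1}-\sum_{l=1}^pu_{j,l}\frac{\theta_{j-l-1}}{\theta_j}\,Y_{j-l-1}.
\end{equation}
The vectors $\alpha_{i-mN}=\Lambda^m\alpha_i$, $0\le m\le p$, are independent, by the Vandermonde determinant. Given $j$, we thus obtain a basis of solutions that are real at $j-d,\dots,j$ by taking $i$ sufficiently negative. So all coefficients in \eqref{eq:gauge} are real. Solving backwards, we see that every $Y_j^i$ is real, and in particular so is $Y_j^j=-s_j\theta_{j-k-1}/\theta_j$.

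Put $\pi_l(z)=\prod_{j=1-l}^1(z-u_{j,0})$. Eliminating the $\theta_j$, we obtain
\begin{equation}\label{eq:real}
\frac{u_{1,l}}{\pi_l(z)}\in\RR\quad(1\le l\le p),\qquad \frac{s_1}{\pi_k(z)}\in\RR
\end{equation}
at $z=z_0$. By density, \eqref{eq:real} holds on all of $\gamma$, for every permitted choice of $k$ and $s_1$.

If $S_0$ has at least two points, the choice $k=0$ shows that $\gamma$ lies on a line containing $S_0$. If $S_0=\{b\}$, then $(z-b)^{p+1}/u_{1,p}$ is real and nonzero on $\gamma$, with the same conclusion. Write this line as $b+c\RR$. On $\gamma$ we have $\pi_l(z)\in c^{l+1}\RR$. By \eqref{eq:real}, for $1\le l\le p$ the line $c^{l+1}\RR$ contains $u_{1,l}$ and $S_l-u_{1,l}$, and hence $S_l$. This is \eqref{eq:axis}.
\end{proof}

\section{Random words and the limit distribution}\label{sec:random}

Let $\mu=\mu_0\times\dots\times\mu_p$. The characteristic polynomial of $H_n$ has the distribution of $Q_w$, where $w$ consists of $n$ independent letters with law $\mu$. By (a1), these lie in $S$ almost surely. We must show that every periodic arc attracts a positive proportion of the eigenvalues. For this we prove that cutting a random word changes $\NN_f$ by a bounded amount on average.

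Letters may now be any points of a fixed bounded polydisc, centred at zero, that contains $S$. Fix a closed disc $K$. Positive constants $c,C$ depend only on $\mu$ and $K$ and may change from line to line. For $|w|>p$, let $w^\circ$ be $w$ without its first $p$ letters, and put
\[
\Xi_w(z)=\log^+\frac{\|A_{w^\circ}(z)\|}{|\tr A_w(z)|}.
\]
On $K$ we have $|\tr A_w|\le d\,r(A_w)\le C\|A_{w^\circ}\|$. So both $\log|\tr A_w|$ and $\log r(A_w)$ are within $\Xi_w+C$ of $\log\|A_{w^\circ}\|$.

For $|w|\geq p$, let $\check w$ be obtained from $w$ by setting $w_{i,l}=0$ for $l\ge i$. This affects only the first $p$ letters, and \eqref{eq:rec} gives $A_{\check w}=A_we_0e_0^T$. Therefore $\tr A_{\check w}=Q_w$, $\tr A_{w\check v}=Q_{vw}$ and $\tr A_{\check w\check v}=Q_vQ_w$. For $|v|,|w|>p$ it follows that, almost everywhere on $K$,
\begin{align}
\big|\log|Q_w|-\log r(A_w)\big|&\le\Xi_w+\Xi_{\check w}+C,\label{eq:cut1}\\
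\big|\log|Q_{vw}|-\log|Q_v|-\log|Q_w|\big|&\le\Xi_{w\check v}+\Xi_{\check w\check v}+C.\label{eq:cut2}
\end{align}

To bound $\Xi_w$ we need a weak form of Kalyagin's Hermite-Pad\'e estimate \cite{Kal}, the main tool of \cite{LP}. Put $\mathbf c_x=A_xe_0/Q_x$ and $\mathbf r_x=e_0^TA_x/Q_x$.

\begin{lemma}\label{lem:pade}
If $|x|=|x'|=h\ge1$ and $y$ is any word, then $A_{xyx'}/Q_{xyx'}=\mathbf c_{x'}\mathbf r_x+O(z^{-h})$ as $z\to\infty$.
\end{lemma}
\begin{proof}
The $2\times2$ minors of $A_a$ have degree at most one. By the Cauchy-Binet formula, those of $A_x$ have degree at most $h$. Hence $A_x/Q_x=\mathbf c_x\mathbf r_x+O(z^{-h})$, and likewise for $x'$. Multiplying, we get
\[
\frac{A_{x'}A_yA_x}{Q_{x'}z^{|y|}Q_x}=g(z)\,\mathbf c_{x'}\mathbf r_x+O(z^{-h})
\]
with a scalar $g(z)=1+O(z^{-1})$. Divide by the upper left entry, which is $g(z)+O(z^{-h})$.
\end{proof}

\begin{lemma}\label{lem:tail}
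There is $h=h(p)$ with the following property. Let $w$ have independent letters and length $n\ge2R$. Suppose that each of $[1,R]$ and $(n-R,n]$ contains $L\geq 1$ disjoint intervals of $h+d$ positions at which the letters have law $\mu$. Then
\[
\EE\,\area\{z\in K:\Xi_w(z)>CLR\}\le Ce^{-cL}.
\]
\end{lemma}
\begin{proof}
Fix $k$ such that $\mu_k$ is not a point mass. In each interval, call \emph{active} the $d$ positions nearest the middle of $w$. Generate each active letter as follows. Draw two letters with law $\mu$ that agree except for their $k$th components, which are independent, and choose one of them by a fair coin.

Call an interval \emph{good} if, at each active position, the two letters differ by at least $\delta$ and both have last component of modulus at least $\delta$. For a small $\delta\in(0,1)$ this has positive probability. So, outside an event of probability $Ce^{-cL}$, we can select $L'\ge cL$ good intervals on each side. Pair them in order, starting from the middle of $w$, and condition on everything except their coins.

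Consider one pair, with active positions $(i,i+d]$ and $(j,j+d]$. A \emph{family} for this pair consists of possible words $w^{st}$, $0\le s,t\le d$, with two properties. They agree on $(i+d,j]$. In $w^{st}$ the coins of the pair show heads, except at $i+s$ if $s\ge1$ and at $j+t$ if $t\ge1$. The coins of later pairs are arbitrary and may depend on $(s,t)$. In total there are at most $e^{CL}$ families. We show that, for most $z$, every family has a member for which $\Xi$ is small.

Let $Z$ be the transfer matrix of $(i+d,j]$, and let $U_s$ and $V_t$ be those of the two sets of active positions. By cyclicity,
\begin{equation}\label{eq:trace}
\tr A_{w^{st}}=\tr(A_{xy_{st}x'}V_tZU_s).
\end{equation}
Here $x$ and $x'$ are the inactive parts of the right and left intervals, which are common to the family, and $|xy_{st}x'|\le2R$. Writing $A_I$ for the transfer matrix of $w^{00}$ on an interval $I$, we get from \eqref{eq:basic}
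\begin{align*}
U_s-U_0&=\delta_s\,\chi_s\,e_k^TA_{(i,i+s-1]},& \chi_s&:=A_{(i+s,i+d]}e_0,\\
V_t-V_0&=\delta_t'\,A_{(j+t,j+d]}e_0\,\eta_t,& \eta_t&:=e_k^TA_{(j,j+t-1]},
\end{align*}
for $1\le s,t\le d$, where $|\delta_s|,|\delta_t'|\ge\delta$.

The columns $\chi_d,\dots,\chi_1$ form a unitriangular matrix. The rows $\eta_d,\dots,\eta_1$ form $A_{(j,j+p-k]}$, whose determinant is a constant of modulus at least $\delta^p$. Hence the entries of $Z$ are linear combinations of the $d^2$ quantities $X_{st}=\eta_tZ\chi_s$. The coefficients are polynomials, bounded by $C$ on $K$, of degree bounded in terms of $p$.

Regard $\tau_{st}=\tr A_{w^{st}}/Q_{xy_{st}x'}$ as a linear form in $X=(X_{st})$, by means of \eqref{eq:trace}. Lemma~\ref{lem:pade} gives, for $s,t\ge1$,
\begin{equation}\label{eq:system}
\tau_{st}-\tau_{s0}-\tau_{0t}+\tau_{00}=\delta_s\delta_t'\,g_{st}X_{st}+\sum_{s',t'}O(z^{h_0-h})X_{s't'},
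\end{equation}
where $h_0\ge0$ depends only on $p$ and
\[
g_{st}=\big(\mathbf r_xA_{(j+t,j+d]}e_0\big)\big(e_k^TA_{(i,i+s-1]}\mathbf c_{x'}\big).
\]
Take $h=h_0+d$. Then $g_{st}$ is a quotient of monic polynomials, of degree $(d-t)+(s-1-k)\ge-p$. So in each equation of \eqref{eq:system} the coefficient of $X_{st}$ has strictly larger degree than the others.

Multiply the system by $\prod_{s,t}Q_{xy_{st}x'}$. Its matrix becomes polynomial, of degree at most $CR$ and norm at most $e^{CR}$ on $K$. Its determinant $\mathcal D$ has leading coefficient $\prod_{s,t}\delta_s\delta_t'$, of modulus at least $\delta^{2d^2}$.

By P\'olya's inequality \cite[Chapter 5]{Ran}, a monic polynomial of degree $m\ge1$ has modulus at most $\epsilon^m$ on a set of area at most $\pi\epsilon^2$. Take $\epsilon=e^{-C'L}$ with $C'$ large, and sum over the families. Outside a set of area $Ce^{-L}$, all the determinants then satisfy $|\mathcal D(z)|\ge e^{-CLR}$. For such $z\in K$, Cramer's rule gives
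\[
\|Z\|\le e^{CLR}\max_{s,t}|\tr A_{w^{st}}|
\]
in every family. Since $\|A_{(w^{st})^\circ}\|\le e^{CR}\|Z\|$, every family has a member with $\Xi\le CLR$. Here we discard the finitely many zeros of the traces.

Fix such a $z$, and call a word \emph{bad} if $\Xi_w(z)>CLR$. Reveal the coins pair by pair, starting from the middle. At each step, at least one of the $4^d$ outcomes has no bad completion, since otherwise there would be a family of bad words. So the conditional probability that $w$ is bad is at most $(1-4^{-d})^{L'}$. Integration over $z$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\ell,L_0\ge0$, and let $w$ have independent letters and length $n>\max(p,4\ell)$. Suppose that the letters have law $\mu$, except at $2p$ or fewer positions and on an interval of length $\ell$ that has at least $L_0$ positions on each side of it. Then
\[
\EE\int_K\Xi_w\le C+C\ell e^{-cL_0}.
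\]
\end{lemma}
\begin{proof}
Let $C_1=(2p+4)(h+d)$. Put $R_L=C_1L$ if $C_1L\le L_0$, and $R_L=C_1L+\ell$ otherwise. Lemma~\ref{lem:tail} applies with $R=R_L$ for $1\le L\le L_1:=\lfloor n/(4C_1)\rfloor$. Also $\int_K\Xi_w^2\le Cn^2$, because $\tr A_w$ is monic of degree $n$. Split the integral at the levels $CLR_L$, and use the Cauchy-Schwarz inequality above the last level. This gives
\[
\EE\int_K\Xi_w\le C\sum_{L=1}^{L_1}LR_Le^{-cL}+Cne^{-cL_1},
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{theo:support}
Under $(a1)$ and $(a2)$, $\EE\sigma_n$ converges weakly to a probability measure $\sigma$, and $\supp\sigma=\Pi=\Pi'$, where $\Pi'$ is the closure of the union of the $\Gamma_u$ with $\gcd(|u|,p)=1$.
\end{theorem}
\begin{proof}
Let $f\ge0$ be smooth with compact support, and let $K\supset\supp f$. Constants $C_f$ may depend on $f$. We have $\NN_f(w)=\frac1{2\pi}\int\Delta f\,\log|Q_w|$. Put $E_n=n\int f\,d\EE\sigma_n$. By \eqref{eq:cut2} and Lemma~\ref{lem:mean} with $\ell=0$, we have $|E_{n+m}-E_n-E_m|\le C_f$ for $n,m>p$. Apply Fekete's lemma to $E_n+C_f$ and $E_n-C_f$. It shows that $E_n/n$ converges, with an error at most $C_f/n$. The supports are uniformly bounded, so $\EE\sigma_n$ has a weak limit $\sigma$, and
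\begin{equation}\label{eq:rate}
\Big|E_n-n\int f\,d\sigma\Big|\le C_f,\qquad n>p.
\end{equation}

By \eqref{eq:cut1}, $E_n-\EE\int f\,d\nu_w$ is bounded, where $w$ has law $\mu^n$. If $f$ vanishes on $\Pi'$, we let $n\to\infty$ with $\gcd(n,p)=1$ and obtain $\int f\,d\sigma=0$. Thus $\supp\sigma\subset\Pi'\subset\Pi$.

It remains to show that $\Gamma_u\subset\supp\sigma$ for every word $u$ over $S$. Otherwise there is an $f$ as above with $\int f\,d\sigma=0$ and $\kappa:=\int f\,d\nu_u>0$. By \eqref{eq:rate}, $E_n\le C_f$ for all $n>p$.

Let $\ell=m|u|$ and consider $w=w'v\,x\,v'w''$. Here $x\in S^\ell$ is fixed, the other letters are independent with law $\mu$, $|v|=|v'|=L_0>p$, and $|w'|,|w''|>4\ell+p$. Apply \eqref{eq:cut2} and Lemma~\ref{lem:mean} twice, to remove first $w'$ and then $w''$. Since $f\ge0$, this yields
\begin{equation}\label{eq:plant}
\NN_f(w)\ge\NN_f(vxv')-\mathcal E,\qquad \mathcal E\ge0,\qquad \EE\,\mathcal E\le C_f(1+\ell e^{-cL_0}).
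\end{equation}
Fix $L_0$ so large that the last bound is at most $\kappa m/16$ for all large $m$. By \eqref{eq:nu}, for all large $m$ the inequality
\[
\PP\big(\NN_f(vxv')>3\kappa m/4\big)>3/4
\]
holds for $x=u^m$. Since $\NN_f$ depends continuously on the letters, Fatou's lemma shows that it holds for all $x$ in a neighbourhood $O$ of $u^m$. For these $x$, \eqref{eq:plant} and Markov's inequality give $\PP(\NN_f(w)\ge\kappa m/2)\ge1/2$.

Fix such an $m$, and note that $q:=\mu^\ell(O)>0$. Let $w$ now have law $\mu^n$, and let $G$ be the event $\NN_f(w)\ge\kappa m/2$. Choose $J$ disjoint intervals of length $\ell$, far enough from the ends of $w$ for \eqref{eq:plant} to apply, with $J\to\infty$ as $n\to\infty$. Let $Y$ count those on which $w$ spells a word in $O$. Conditioning on each interval in turn, we get $\EE(Y\mathbf 1_G)\ge Jq/2$. Since $Y$ is binomial, $Y/(Jq)\to1$ in $L^1$. Hence $\liminf_n\PP(G)\ge1/2$, and $\liminf_nE_n\ge\kappa m/4$. For large $m$ this contradicts $E_n\le C_f$.
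\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The set $\mathcal R\cup\overline{\inter\Pi}$ is closed, so it contains $\Pi'$ by Theorem~\ref{theo:axes}. By Theorem~\ref{theo:support}, $\Pi'=\Pi=\supp\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
The measure $\sigma$ has the moments \eqref{eq:moments}, and (ii) implies (iii) by Theorem~\ref{theo:main}. A compact subset of finitely many concurrent lines has empty interior and connected complement. So (iii) implies (i), by Lavrentiev's theorem.

Finally, suppose that $\supp\sigma$ contains a disc $|z-z_1|\le2\epsilon$. Replace the restriction of $\sigma$ to $|z-z_1|<\epsilon$, which is nonzero, by its convolution with the uniform distribution on $|z|=\epsilon$. The result is a probability measure on $\supp\sigma$ with the same moments $\int z^\ell$, but with a larger value of $\int|z|^2$. So (i) implies (ii).
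\end{proof}

\begin{thebibliography}{99}

\bibitem{AKS} A. I. Aptekarev, V. A. Kalyagin, and E. B. Saff, Higher-order three-term recurrences and asymptotics of multiple orthogonal polynomials, Constr. Approx. 30 (2009), 175--223.

\bibitem{AKV} A. Aptekarev, V. Kaliaguine, and J. Van Iseghem, The genetic sums' representation for the moments of a system of Stieltjes functions and its application, Constr. Approx. 16 (2000), 487--524.

\bibitem{BD} C. Bonatti and L. J. D\'iaz, Persistent nonhyperbolic transitive diffeomorphisms, Ann. of Math. 143 (1996), 357--396.

\bibitem{CCL} S. N. Chandler-Wilde, R. Chonchaiya, and M. Lindner, Eigenvalue problem meets Sierpinski triangle: computing the spectrum of a non-self-adjoint random operator, Oper. Matrices 5 (2011), 633--648.

\bibitem{CD} S. N. Chandler-Wilde and E. B. Davies, Spectrum of a Feinberg-Zee random hopping matrix, J. Spectr. Theory 2 (2012), 147--179.

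\bibitem{CH} S. N. Chandler-Wilde and R. Hagger, On symmetries of the Feinberg-Zee random hopping matrix, arXiv:1509.00791.

\bibitem{DD} B. Deroin and R. Dujardin, Random walks, Kleinian groups, and bifurcation currents, Invent. Math. 190 (2012), 57--118.

\bibitem{Duj} R. Dujardin, Non-density of stability for holomorphic mappings on $\mathbb P^k$, J. \'Ec. polytech. Math. 4 (2017), 813--843.

\bibitem{GK} I. Ya. Goldsheid and B. A. Khoruzhenko, The Thouless formula for random non-Hermitian Jacobi matrices, Israel J. Math. 148 (2005), 331--346.

\bibitem{Hir} I. I. Hirschman, Jr., The spectra of certain Toeplitz matrices, Illinois J. Math. 11 (1967), 145--159.

\bibitem{Kal} V. A. Kalyagin, Hermite-Pad\'e approximants and spectral analysis of nonsymmetric operators, Russian Acad. Sci. Sb. Math. 82 (1995), 199--216.

\bibitem{LP} A. L\'opez-Garc\'ia and V. A. Prokhorov, Characteristic polynomials of random banded Hessenberg matrices and Hermite-Pad\'e approximation, arXiv preprint, April 2021.

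\bibitem{MB} F. Martin-Baillon, Lyapunov exponents and stability properties of higher rank representations, arXiv:2011.00902.

\bibitem{OP} A. M. Odlyzko and B. Poonen, Zeros of polynomials with $0,1$ coefficients, Enseign. Math. 39 (1993), 317--348.

\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{SS} P. Schmidt and F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, Math. Scand. 8 (1960), 15--38.

\end{thebibliography}

\end{document}
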